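# Limits of Low Complexity Secure State Reconstruction for Nonresonant Linear Dynamics with Quadratic Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of the state of a linear system when $p$ of its $m$ sensors are manipulated arbitrarily. For linear sensors and non-derogatory dynamics, Li and Mo showed that both checking the security condition and computing the estimate take polynomial time. We determine how much of this survives for polynomial sensors, in a noise-free model given in diagonal form. The sparse observability index $s(x)$ then depends on the state $x$.

Suppose that the sensors have degree at most two and the dynamics are nonresonant, a generic strengthening of the non-derogatory assumption. Then $x$ can be reconstructed in deterministic polynomial time whenever $s(x)\ge 2p$. For inputs of length $N$, this condition can be checked in time $N^{O(\log N)}$. Under the Exponential Time Hypothesis, that is optimal up to the constant in the exponent, so the check is neither polynomial nor NP-hard. Approximating $s(x)$, or minimizing it over $x$, remains polynomial.

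With cubic sensors, or with quadratic sensors and merely distinct eigenvalues, computing $s(x)$ is NP-hard, and reconstruction is at least as hard as unique decoding of arbitrary binary linear codes.

## I. Introduction

Cyber-physical systems act on measurements that an adversary may be able to falsify. An operator who wants to tolerate $p$ compromised sensors has two computational tasks. In the design phase, the operator must check that the sensors are redundant enough. In the online phase, the operator must recover the state without knowing which sensors lie.

For linear sensors, the required redundancy is $2p$-sparse observability [2], [3]. Checking it is coNP-complete, and finding the sparsest explanation of the data is NP-hard [4]. Both tasks become easy when every eigenvalue of $A$ has geometric multiplicity one [4], and the check stays polynomial for bounded multiplicities [5]. Li and Mo [1] exploit this under Gaussian noise. They bring the information of each sensor to a canonical form, read the sparse observability index from it by counting, and fuse the sensors by a convex program.

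It is natural to ask whether simple dynamics give the same benefit when the sensors measure quadratic quantities, such as power, squared range or correlation. General methods for nonlinear systems use a satisfiability solver [6], banks of observers indexed by sensor subsets [7], or a decomposition into smaller identification problems [8]. We are not aware of a complexity classification for polynomial sensors.

We show that quadratic sensors lead exactly to the *global label min-cut*, or *hedge cut*, problem. Ghaffari, Karger and Panigrahi [9] gave a randomized quasi-polynomial algorithm and a randomized approximation scheme for it; see also [10]. For graphs with $\nu$ vertices and $m$ labels, Jaffke et al. [11] excluded running time $(\nu m)^{o(\log \nu/(\log\log \nu)^2)}$ under the Exponential Time Hypothesis (ETH). This is the best lower bound we know of.

For nonresonant dynamics and sensors of degree at most two, we obtain the following.

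- **The design phase cannot stay polynomial.** Under ETH, deciding whether a given state can be recovered from $p$ attacks has complexity $N^{\Theta(\log N)}$. The same holds for a generic state. The proof also removes the factor $(\log\log \nu)^2$ from the bound of [11].
- **The online phase does stay polynomial.** One deterministic algorithm recovers every state that $p$ attacked sensors cannot make ambiguous. Its construction also gives a deterministic approximation scheme for the index and for hedge cut.
- **Neither hypothesis can be dropped.** Degree three, or resonance among distinct eigenvalues, lets the two phases encode the minimum distance problem and the decoding problem of any binary linear code.

We work with a finite noise-free window and add an error bound for bounded perturbations. We do not extend the Gaussian or Kalman recovery guarantees of [1].

*Organization:* Section II gives the model and the known results we use. Section III contains the main results, Section IV gives an example, and Section V concludes. Two combinatorial proofs are in the Appendix.

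*Notations:* $|\mathcal S|$ is the cardinality of $\mathcal S$, $\mathbf 1$ is the all-one vector, and $\mathbb F_q$ is the field with $q$ elements. $\operatorname{Log}$ is the principal complex logarithm.

## II. Problem Formulation and Preliminary Results

### A. Secure state reconstruction

Consider
$$x(k+1)=Ax(k),\qquad y_i(k)=h_i(x(k))+a_i(k),\qquad i=1,\dots,m, \tag{1}$$
where each $h_i$ is a polynomial and $a_i$ is injected by the adversary. The goal is to recover $x=x(0)$.

The system is given in modal coordinates, with $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Non-real eigenvalues occur in conjugate pairs. The state entries of such a pair are conjugate, and all other entries are real. A *mode* is the index of a real eigenvalue or a conjugate pair of indices. We write $[j]$ for the mode containing $j$.

Put $x_0=\lambda_0=1$ and call $[0]$ the *root*. Except in Section III-E, the sensors have degree at most two:
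$$h_i(x)=\sum_{(j,l)\in E_i}c_{ijl}\,x_jx_l,\qquad c_{ijl}\ne0, \tag{2}$$
where $E_i\subseteq\{(j,l):0\le j\le l\le n\}$. Linear terms correspond to $j=0$. All input numbers have rational real and imaginary parts, and $N$ is the bit length of the input.

**Definition 1 (Sparse attack).** An attack is $p$-sparse if there is a set $\mathcal I$ of at most $p$ sensors such that $a_i\equiv0$ for all $i\notin\mathcal I$. Sensors outside $\mathcal I$ are *honest*.

**Definition 2 (Sparse observability at a state).** Let $\mathcal D(x,x')$ be the set of sensors $i$ with $h_i(A^kx)\neq h_i(A^kx')$ for some $k\ge0$. The sparse observability index at $x$ is
$$s(x)=\min_{x'\ne x}|\mathcal D(x,x')|-1 .$$

For linear sensors, $s(x)$ does not depend on $x$ and is the index used in [1], [3].

In general, $s(x)\ge2p$ holds exactly when no $p$-sparse attack on $x$ produces data that another state also explains with a $p$-sparse attack. Indeed, two such explanations force $|\mathcal D(x,x')|\le2p$. Conversely, if $|\mathcal D(x,x')|\le2p$, the adversary splits this set into two parts of size at most $p$ and plays the outputs of $x'$ on one of them.

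**Assumption 1 (Nonresonance).** The products $\lambda_j\lambda_l$, $0\le j\le l\le n$, are pairwise distinct.

This holds for the eigenvalues of almost every real matrix. It implies that $A$ is non-singular and non-derogatory, as assumed in [1]. It excludes integrators and undamped oscillators.

### B. Preliminary results

For linear sensors and non-derogatory $A$ in Jordan form, [1, Corollary 2] gives
$$s=\min_j|\mathcal S_j|-1, \tag{3}$$
where $\mathcal S_j$ is the set of sensors that observe the $j$-th state.

A *labelled graph* is a multigraph on a vertex set $V$ whose edges carry labels from $\{1,\dots,m\}$. A *cut* is a nonempty proper subset $S\subset V$. Let $\delta(S)$ be the set of labels of the edges with exactly one end in $S$, and let
$$\kappa=\min_S|\delta(S)|,$$
with $\kappa=\infty$ if $|V|=1$. Computing $\kappa$ is the hedge cut problem.

The *components* of a label set $P$ are those of the graph on $V$ formed by the edges with labels in $P$. We call $P$ *connecting* if it has one component. A label *touches* a component $K$ if it belongs to $\delta(K)$. Every touched component merges with another when that label is added. Therefore:

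$$\text{adding labels that together touch } t \text{ of the } c \text{ components leaves at most } c-t/2 \text{ components.} \tag{4}$$

We use the following hypothesis and two published results.

- **ETH** [12]: there is $\delta_0>0$ such that no deterministic algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta_0v})$.
- **Expanders** ([13, Section 2], followed by graph powering): for every $\gamma>0$ there is an integer $\Delta$ with the following property. For every $q$, one can construct in time polynomial in $q$ a $\Delta$-regular multigraph on $q$ vertices whose normalized adjacency matrix has norm at most $\gamma$ on $\mathbf 1^\perp$.
- **Minimum distance** [14]: computing the minimum distance of a binary linear code is NP-hard.

## III. Main Results

We first identify the formula that replaces (3). We then determine the cost of evaluating it, and show that reconstruction avoids this cost.

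### A. Canonical form of a quadratic sensor

The first step is a Vandermonde argument, parallel to [1, Theorem 2].

**Lemma 1.** Under Assumption 1, for each sensor $i$ there is an invertible matrix $L_i$, computable in polynomial time, such that
$$L_i\,\big(h_i(A^kx)\big)_{0\le k<|E_i|}=(x_jx_l)_{(j,l)\in E_i}.$$
Moreover, $i\notin\mathcal D(x,x')$ if and only if $x_jx_l=x'_jx'_l$ for all $(j,l)\in E_i$.

*Proof.* We have $h_i(A^kx)=\sum_{(j,l)\in E_i}c_{ijl}(\lambda_j\lambda_l)^kx_jx_l$, so the monomials determine all the outputs. The first $|E_i|$ outputs are obtained from the monomials by an invertible diagonal matrix followed by a Vandermonde matrix with distinct nodes. ∎

We call $\zeta_i=L_i\,(y_i(k))_{0\le k<|E_i|}$ the *report* of sensor $i$. An honest sensor reports $\zeta_{i,jl}=x_jx_l$.

Regard each $(j,l)\in E_i$ as an edge with label $i$ between $[j]$ and $[l]$. Let $V(x)$ consist of the root and the modes at which $x$ is nonzero. Let $\Gamma(x)$ be the labelled graph induced on $V(x)$, and let $\kappa(x)$ be its minimum cut value. For a mode $[j]\notin V(x)$, let $\mathcal Z_j(x)$ be the set of labels of the edges from $[j]$ to $V(x)\cup\{[j]\}$, loops included.

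**Theorem 1.** Under Assumption 1,
$$s(x)+1=\min\Big\{\kappa(x),\ \min_{[j]\notin V(x)}|\mathcal Z_j(x)|\Big\}. \tag{5}$$

*Proof.* Let $S$ be a cut of $\Gamma(x)$. By complementing, we may assume that it omits the root. Negating the modes in $S$ changes exactly the monomials on edges of $\Gamma(x)$ that leave $S$. By Lemma 1, the resulting state $x'$ has $\mathcal D(x,x')=\delta(S)$. Similarly, changing a zero mode $[j]$ to $1$ gives $\mathcal D(x,x')=\mathcal Z_j(x)$. This proves "$\le$".

Conversely, let $x'\ne x$, and let $P$ be the complement of $\mathcal D(x,x')$. Let $K$ be the component of $P$ in $\Gamma(x)$ that contains the root. If $x_j=x'_j\neq0$ and $x_jx_l=x'_jx'_l$, then $x_l=x'_l$. Hence $x$ and $x'$ agree on $K$.

If $K\ne V(x)$, then $K$ is a cut with $\delta(K)\subseteq\mathcal D(x,x')$. If $K=V(x)$, then $x'_j\ne0$ for some $[j]\notin V(x)$. Every monomial on an edge from $[j]$ to $V(x)\cup\{[j]\}$ is then zero at $x$ and nonzero at $x'$. Thus $\mathcal Z_j(x)\subseteq\mathcal D(x,x')$. ∎

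**Corollary 1.** Under Assumption 1, $s(x)$ has the same value at all states without zero entries. We call this value the *generic index*. Furthermore, $\min_xs(x)=\min_j|\mathcal S_j|-1$, where $\mathcal S_j$ is the set of sensors having a linear term in mode $[j]$.

*Proof.* The first claim follows from (5). If $x$ and $x'$ differ in mode $[j]$, then $\mathcal S_j\subseteq\mathcal D(x,x')$ by Lemma 1. Equality holds when $x\neq0$ is supported on $[j]$ and $x'=-x$. ∎

Thus formula (3) still describes the worst state, but it ignores all quadratic terms and can be far too pessimistic. Take one sensor for each $x_j$ and one for each $x_jx_l$ with $1\le j<l\le n$, all modes being real. Then (3) gives $0$. The graph is complete on $n+1$ vertices, so the generic index is $n-1$.

### B. Lower bound for the design phase

**Theorem 2.** Assume ETH. There is $c_0>0$ such that no deterministic algorithm decides in time $O(N^{c_0\log N})$ whether the generic index is at least $2p$. This holds even for real, diagonal, Schur stable $A$ satisfying Assumption 1 and sensors (2) with positive integer coefficients. The same lower bound holds for hedge cut.

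*Proof.* The sensors will measure the autocorrelation of a signal that is unknown on a set $T$ and known elsewhere.

*Step 1: the system.* Let $T\subseteq\mathbb F_3^{2d}$ be nonempty. Take one real state $x_z$ for each $z\in T$, and put $x_z=1$ for $z\notin T$. Let the eigenvalues be the reciprocals of the first $|T|$ primes. Assumption 1 holds by unique factorization. For every nonzero $u\in\mathbb F_3^{2d}$, install the sensor
$$h_u(x)=\sum_{z\in\mathbb F_3^{2d}}x_z\,x_{z+u}. \tag{6}$$

No terms cancel. So at a state without zero entries, label $u$ consists of the edges $\{z,z+u\}$, with all points outside $T$ identified with the root.

For nonempty $S\subseteq T$, we have $u\notin\delta(S)$ exactly when $S+u=S$. The set $U=\{u:S+u=S\}$ is a linear subspace, $S$ is a union of its cosets, and $|\delta(S)|=3^{2d}-|U|$. Conversely, any affine subspace contained in $T$ can be taken as $S$. By Theorem 1, the generic index $s$ satisfies
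$$s+1=3^{2d}-3^{\alpha(T)}, \tag{7}$$
where $\alpha(T)$ is the largest dimension of an affine subspace contained in $T$.

*Step 2: a quadric forces large subspaces to be graphs of matrices.* Write $z=(\sigma,\tau)$ with $\sigma,\tau\in\mathbb F_3^d$. Let $Q(z)=\sigma^\top\tau$. The associated bilinear form $B(z,u)=Q(z+u)-Q(z)-Q(u)$ is nondegenerate. Given sets $F_\sigma\subseteq\mathbb F_3^d$ with $F_0=\{0\}$, put
$$T=\{(\sigma,\tau):\ \sigma^\top\tau=0,\ \tau\in F_\sigma\}.$$
This set contains the origin. We claim that $\alpha(T)\le d$, with equality if and only if some $d\times d$ matrix $X$ satisfies
$$\sigma^\top X\sigma=0\quad\text{and}\quad X\sigma\in F_\sigma\qquad\text{for all }\sigma\in\mathbb F_3^d. \tag{8}$$

Suppose $z+U\subseteq T$. For $u\in U$, the equations $Q(z)=Q(z+u)=Q(z-u)=0$ give $Q(u)=B(z,u)=0$. Hence $Q$, and therefore $B$, vanishes on the span of $z$ and $U$. This span lies in its own orthogonal complement, so it has dimension at most $d$.

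If $\dim U=d$, it follows that $z\in U$, and so $U\subseteq T$. Since $F_0=\{0\}$, the projection $(\sigma,\tau)\mapsto\sigma$ is injective on $U$. Thus $U=\{(\sigma,X\sigma)\}$ for a matrix $X$ satisfying (8). Conversely, the graph of any such $X$ is a $d$-dimensional subspace of $T$. This proves the claim.

*Step 3: the matrix stores a satisfying assignment.* Take a 3-SAT formula on $v$ variables, with three ordered literals per clause. Let $r=\lceil\sqrt v\rceil$. Add dummy variables and split the variables into $r$ groups of size $r$.

Set $d=6r$. Write $\sigma=(\sigma_+,\sigma_-)$ and $\tau=(\tau_+,\tau_-)$, with all four parts in $\mathbb F_3^{3r}$. Split $\tau_-=(\tau^1,\tau^2,\tau^3)$ into three blocks of length $r$. Denote the first $3r$ unit vectors of $\mathbb F_3^d$ by $e_{b,g}$, where $b\in\{1,2,3\}$ and $g\in\{1,\dots,r\}$. For $\sigma\neq 0$, define $F_\sigma$ as follows.

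1. If $\sigma=e_{b,g}$, require that $\tau^b\in\{0,1\}^r$ and that the other two blocks of $\tau_-$ vanish.
2. If $\sigma=e_{1,g_1}+e_{2,g_2}+e_{3,g_3}$, require $\tau_-\in\{0,1\}^{3r}$. Consider each clause whose $b$-th literal has its variable in group $g_b$ for $b=1,2,3$. Require it to be true when that variable is read from $\tau^b$. If $g_1=g_2=g_3$, also require $\tau^1=\tau^2=\tau^3$.
3. For every other nonzero $\sigma$, impose no restriction.

Suppose $X$ satisfies (8). By rule 1, the $\tau_-$ part of $Xe_{b,g}$ is a Boolean vector $w_{b,g}$ in block $b$ and is zero elsewhere. By linearity, the $\tau_-$ part of $X(e_{1,g_1}+e_{2,g_2}+e_{3,g_3})$ is $(w_{1,g_1},w_{2,g_2},w_{3,g_3})$. Rule 2 gives $w_{1,g}=w_{2,g}=w_{3,g}$ for every $g$, and shows that this common assignment satisfies every clause.

Conversely, let $(w_1,\dots,w_r)$ be a satisfying assignment. Let $Z$ be the $3r\times3r$ matrix whose column $(b,g)$ has $w_g$ in block $b$ and zeros elsewhere. Define
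$$X\sigma=(-Z^\top\sigma_-,\ Z\sigma_+).$$
Then $\sigma^\top X\sigma=0$ for all $\sigma$, and rules 1 and 2 hold. So (8) is solvable exactly when the formula is satisfiable.

*Step 4: size.* Let $p=(3^{2d}-3^d)/2$. By (7), a satisfiable formula gives $s=2p-1$, and an unsatisfiable one gives $s\ge2p$.

The system has at most $3^{12r}$ states and sensors. It has length $N=2^{O(r)}$ and can be built in time $2^{O(r)}$. An algorithm with running time $O(N^{c_0\log N})$ would therefore decide the formula in time $2^{O(c_0v+\sqrt v)}$, with absolute implied constants. For small $c_0$ this contradicts ETH. The labelled graph in Step 1 gives the statement for hedge cut. ∎

**Remark 1.** As in [11], the hard instances are those in which almost all labels must be cut. The gain comes from the quadric, which lets a graph with $2^{O(d)}$ vertices and labels encode a choice of $\Omega(d^2)$ bits.

The construction also gives an unconditional contrast with (3). In the setting of [1], every smallest set of sensors whose removal destroys observability is one of the $n$ sets $\mathcal S_j$. If $T$ is the whole quadric $\{Q=0\}$, each alternating matrix $X$ gives a different smallest set $\mathcal D(x,x')$ at a generic state. There are $3^{d(d-1)/2}=m^{\Omega(\log m)}$ of them.

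### C. Matching upper bound and approximation

The next lemma is the main algorithmic tool. It replaces the $\binom mp$ hypotheses about the attacked set by polynomially many.

**Lemma 2.** Fix $\varepsilon>0$. Given a labelled graph and an integer $1\le p\le m$, a deterministic polynomial-time algorithm returns one of the following:

1. a cut $S$ with $|\delta(S)|<(1+\varepsilon)p$;
2. a family $\mathcal F$ of connecting label sets such that every set of at most $p$ labels is disjoint from some member of $\mathcal F$.

The proof is in Appendix A.

**Theorem 3.** Under Assumption 1, given sensors (2) and a state $x$:

1. $s(x)$ can be computed deterministically in time $(m+1)^{O(\log(n+1))}N^{O(1)}$, which is at most $N^{O(\log N)}$;
2. for each fixed $\varepsilon>0$, the value $s(x)+1$ can be approximated within a factor $1+\varepsilon$ in deterministic polynomial time.

*Proof.* The sets $\mathcal Z_j(x)$ in (5) are read from the input, so only $\kappa(x)$ is needed. Appendix B computes it within the time stated in part 1.

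For part 2, the cases $\kappa(x)\in\{0,\infty\}$ are recognized directly. Otherwise, apply Lemma 2 for $p=1,\dots,m$ and keep the smallest cut returned. For $p=\kappa(x)$ the second outcome is impossible, because every connecting set contains a label of a minimum cut. So a cut with fewer than $(1+\varepsilon)\kappa(x)$ labels is found. ∎

**Corollary 2.** Under ETH and Assumption 1, deciding $s(x)\ge2p$ for sensors (2) is neither in P nor NP-hard.

*Proof.* Theorem 2 with $x=\mathbf 1$ excludes P. If the problem were NP-hard, Theorem 3 would solve 3-SAT in quasi-polynomial time. ∎

### D. Secure information fusion

The following estimator never evaluates $s(x)$. It uses the first $(n+1)(n+2)/2$ measurements, which suffice to form all the reports.

1. Declare a mode *active* if more than $p$ sensors report a nonzero value on some edge at that mode. Let $\Gamma$ be the graph induced on the root and the active modes. If no mode is active, return $0$.
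2. Apply Lemma 2 to $\Gamma$ with $\varepsilon=1$ to obtain $\mathcal F$. If $p=0$, let the set of all sensors be the only member of $\mathcal F$.
3. For each $P\in\mathcal F$, choose a spanning tree of $\Gamma$ with labels in $P$. Starting from $\hat x_0=1$, set $\hat x_l=\zeta_{i,jl}/\hat x_j$ along each tree edge of label $i$, directed away from the root. Fill in the other entry of a complex mode by conjugation, and set inactive modes to zero. Discard the candidate if a tree edge reports zero.
4. Return any candidate for which at least $m-p$ sensors satisfy $\zeta_{i,jl}=\hat x_j\hat x_l$ on all their edges in $\Gamma$.

**Theorem 4.** Under Assumption 1, for sensors (2), the estimator runs in deterministic time polynomial in the bit length of the system and the measurements. If $s(x)\ge2p$, it returns $x$ under every $p$-sparse attack.

Under the same conditions, a randomized variant always returns $x$ and examines at most $(n+1)^2$ candidates in expectation.

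*Proof.* If $x_j=0$, only attacked sensors report a nonzero value at $[j]$. If $x_j\ne0$, the cut $\{[j]\}$ of $\Gamma(x)$ has at least $2p+1$ labels by Theorem 1. At least $p+1$ of these sensors are honest and report a nonzero value. Hence $\Gamma=\Gamma(x)$.

Since $\kappa(x)\ge2p+1$, Lemma 2 returns a family. One of its members contains only honest sensors. The corresponding candidate equals $x$ and passes Step 4.

Any candidate that passes Step 4 matches the true monomials on at least $m-2p$ honest sensors. These sensors form a connecting set, because $\kappa(x)>2p$. Propagating from the root gives $\hat x=x$. Each entry of a candidate is obtained by at most $n$ divisions and conjugations, so its bit length is polynomial.

The randomized variant generates $P$ by random contraction, as in [9], [15], and repeats until a candidate passes Step 4. Start from $P=\emptyset$. While $P$ is not connecting, add a label chosen uniformly among those that touch some component.

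We show by induction on $c$ that, from an honest $P$ with $c$ components, the process avoids $\mathcal I$ with probability at least $c^{-2}$. This is clear for $c=1$. For $c\ge2$, let $m'$ labels be eligible, and let label $i$ touch $t_i$ components. Each component is touched by at least $p+1$ honest labels. Summing over the honest eligible labels and using (4), the probability is at least
$$\frac1{m'}\sum_i\Big(c-\frac{t_i}2\Big)^{-2}\ \ge\ \frac1{m'c^2}\sum_i\Big(1+\frac{t_i}c\Big)\ \ge\ \frac{(m'-p)+(p+1)}{m'c^2}\ \ge\ \frac1{c^2}.$$
Initially $c\le n+1$, which gives the bound on the expected number of candidates. ∎

The exponent of the deterministic algorithm is large, so the randomized variant is the one to implement. Both tolerate perturbed reports.

**Corollary 3.** Let Assumption 1 hold and let $s(x)\ge2p$. Suppose that $\mu\in(0,1]$ and $\theta\in[0,1/4]$ are known, every nonzero entry of $x$ has modulus at least $\mu$, and every entry of an honest report has error at most $\theta\mu^2$. With tolerances in Steps 1 and 4, the estimator returns, under every $p$-sparse attack, a vector $\hat x\in\mathbb C^n$ with the same zero entries as $x$ and
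$$|\operatorname{Log}(\hat x_j/x_j)|\le4n(n+1)\theta\qquad\text{whenever }x_j\neq0 .$$

*Proof.* In Step 1, count only reports of modulus above $\mu^2/2$. Every nonzero monomial has modulus at least $\mu^2$, so again $\Gamma=\Gamma(x)$.

On $\mathbb C\setminus\{0\}$, the function $|\operatorname{Log}(a/b)|$ is a metric invariant under multiplication, inversion and conjugation. In this metric, honest reports on $\Gamma$ are within $2\theta$ of the truth. In Step 4, accept a match when the report is nonzero and within $2(2n+1)\theta$ of $\hat x_j\hat x_l$.

An honest tree gives entries within $2n\theta$ of the truth, so its candidate is accepted. For any accepted candidate, the monomials are within $4(n+1)\theta$ of the truth on a connecting set of honest sensors. Summing along a path of at most $n$ edges from the root proves the claim. ∎

The bound does not depend on the size of the attack. Bounded noise in the window enters $\theta$ through the matrices $L_i$, which may be ill-conditioned.

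### E. Cubic sensors and resonant dynamics

**Theorem 5.** Consider systems (1) with real diagonal $A$ in either of the following classes:

- (a) the sensors have degree at most three, and the eigenvalues are reciprocals of distinct primes;
- (b) the sensors have degree at most two, and the eigenvalues are distinct numbers in $(0,1)$.

In each class, computing $s(\mathbf 1)$ is NP-hard. Moreover, a polynomial-time algorithm that recovers every $x$ with $s(x)\ge2p$ under $p$-sparse attacks would decode every binary linear code, in polynomial time, from any number of errors below half its minimum distance.

*Proof.* Let $G\in\mathbb F_2^{m\times r}$ have rank $r$ and, without loss of generality, no zero row. Let row $i$ have its ones in the positions $l(i,1),\dots,l(i,n_i)$. The states are $\xi_1,\dots,\xi_r$ and $z_{i,t}$ for $0\le t\le n_i$. For $1\le t\le n_i$, define
$$g_{i,t}=z_{i,t}\,z_{i,t-1}\,\xi_{l(i,t)}\ \ \text{in class (a)},\qquad g_{i,t}=z_{i,t}-z_{i,t-1}\,\xi_{l(i,t)}\ \ \text{in class (b)}.$$
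The sensors are
$$h_i=\sum_l\xi_l^2+\sum_{i'}z_{i',0}+\sum_{i',t}g_{i',t}+z_{i,0}\,z_{i,n_i}. \tag{9}$$
All summands except the last are common to all sensors.

In class (a), give each state the reciprocal of its own prime as eigenvalue. In class (b), do so for the states $\xi_l$ and $z_{i,0}$, and give $z_{i,t}$ the product of the eigenvalues of $z_{i,t-1}$ and $\xi_{l(i,t)}$. In both classes the eigenvalues are distinct.

Each summand of (9), with $g_{i',t}$ counted as one summand, evolves as a geometric sequence. Within one sensor the ratios are distinct, by unique factorization. As in Lemma 1, the output sequence of a sensor is therefore equivalent to the initial values of its summands.

For $u\in\mathbb F_2^r$, define the state $x^u$ by
$$\xi_l=(-1)^{u_l},\qquad z_{i,0}=1,\qquad z_{i,t}=z_{i,t-1}\,\xi_{l(i,t)} .$$
These are exactly the states at which the common summands take the same values as at $x^0=\mathbf 1$. Any other state is distinguished from $x^u$ by all $m$ sensors. At $x^u$, the last summand of $h_i$ equals $(-1)^{(Gu)_i}$. Hence $s(x^u)+1$ is the minimum distance of the code $\{Gu\}$, and NP-hardness follows from [14].

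Now let $w$ be a word within distance $p$ of $Gu$, where $2p$ is below the minimum distance. Generate the output of sensor $i$ from the known common summands and the value $(-1)^{w_i}$ for the last one. Any polynomial number of samples can be generated in polynomial time. The data are those of a $p$-sparse attack on $x^u$, and $s(x^u)\ge2p$. Recovering $x^u$ gives $u$. If $p$ is not supplied, try each value and keep the nearest codeword found. ∎

In class (b), $A$ is non-singular and non-derogatory. So the assumption on $A$ in [1] does not by itself make quadratic sensors tractable.

## IV. Example

Let $A=\operatorname{diag}(1/2,1/3,1/5)$, with the six sensors
$$x_1,\quad x_2,\quad x_3,\quad x_1x_2,\quad x_1x_3,\quad x_2x_3 .$$
No monomial is measured twice, so a vote on each monomial cannot correct any error, and (3) gives $0$. At a state without zero entries, however, $\Gamma(x)$ is the complete graph on four vertices. Thus $s(x)=2$, and one attack can be corrected.

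For $p=1$ we can take $\mathcal F=\{\{1,4,6\},\{2,3,5\}\}$, two disjoint spanning trees. Let $x=(2,3,5)$, and let the adversary change the first report to $7$. The reports are $(7,3,5,6,10,15)$.

| Sensors used | Candidate | Sensors matched | Decision |
|---|---|---|---|
| $\{1,4,6\}$ | $(7,\ 6/7,\ 35/2)$ | 3 | rejected |
| $\{2,3,5\}$ | $(2,\ 3,\ 5)$ | 5 | accepted |

It is also not enough to count all the sensors in which a mode appears. With two states and the four sensors $x_1,\ x_2,\ x_1x_2,\ x_1x_2$, each mode appears three times. Negating both modes changes only two outputs, so the generic index is $1$ rather than $2$.

## V. Conclusion

For linear sensors, non-derogatory dynamics make both the design phase and the online phase polynomial. For quadratic sensors and nonresonant dynamics, the two phases separate. Noise-free reconstruction stays polynomial at every state with $s(x)\ge2p$, while checking this condition exactly has complexity $N^{\Theta(\log N)}$ under ETH. Cubic terms or resonances bring back the problems of general linear codes. We leave open whether a mean-square guarantee like that of [1] can be obtained for quadratic sensors under Gaussian noise.

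## Appendix

### A. Proof of Lemma 2

We replace the independent choices of random contraction by walks on an expander. This use of walks goes back to [16], and lower bounds on the fraction of walks that stay in large sets appear in [17]. Here the labels are redistributed over the expander at each step, so that the walks make progress on average.

Let the labelled graph have $\nu\ge2$ vertices; the case $\nu=1$ is trivial.

*Constants.* Since $(1-1/b)^b\to e^{-1}$, there is an integer $b$ with
$$\rho:=e^{-(1+\varepsilon)/b}<1-1/b .$$
Define $\eta>0$ by $\rho+4\eta=1-1/b$. Choose an integer $\beta\ge1$ with $2^{-\beta}\le\eta$. Put $q=bp$, and take a $\Delta$-regular expander on $q$ nodes with $\gamma^2\le\eta^3$. Choose $\ell=O(\log\nu)$ such that
$$\nu^\beta(\rho+\eta)^\ell<(\rho+2\eta)^{\ell+1}. \tag{10}$$
The numbers $b,\eta,\beta,\Delta$ and the implied constant depend only on $\varepsilon$.

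*Construction.* In round $t=1,\dots,\ell$, we partition the labels into sets $P_{t,w}$ indexed by the nodes $w$ of the expander. A walk $\omega=(w_0,\dots,w_t)$ collects the labels
$$P(\omega)=P_{1,w_1}\cup\dots\cup P_{t,w_t}.$$
There are $q\Delta^t$ walks of length $t$, counted with edge multiplicities. Let $c(\omega)$ be the number of components of $P(\omega)$. Give $\omega$ the weight $c(\omega)^\beta$ if $c(\omega)\ge2$, and the weight $0$ otherwise. Let $\Phi_t$ be the average weight of the walks of length $t$. Then $\Phi_0=\nu^\beta$.

Before round $t+1$, inspect every component of every walk of length $t$ with $c(\omega)\ge2$. If one is touched by fewer than $(1+\varepsilon)p$ labels, return it as the cut.

Otherwise, consider assigning each label independently to a uniformly random node. Fix a walk $\omega$ with $c(\omega)\ge2$ and an extension of it to a node $w$. Let $Z$ be the fraction of the components of $P(\omega)$ that no label of $P_{t+1,w}$ touches. Then
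$$\mathbb E Z\le(1-1/q)^{(1+\varepsilon)p}\le\rho .$$
By (4) and convexity on $[0,1]$, the extended walk has weight at most
$$c(\omega)^\beta\Big(\frac{1+Z}2\Big)^\beta\le c(\omega)^\beta\,(2^{-\beta}+Z). \tag{11}$$

Average the right side of (11) over all extended walks, counting zero when $c(\omega)=1$. This average bounds $\Phi_{t+1}$, and its expectation is at most $(\rho+\eta)\Phi_t$.

Its conditional expectation, given the nodes of some of the labels, can be computed exactly in polynomial time. Indeed, a component remains untouched by $P_{t+1,w}$ with conditional probability either $0$ or $(1-1/q)^j$, where $j$ is the number of unassigned labels touching it. Assign the labels one at a time, each to a node that minimizes this conditional expectation. This deterministically gives
$$\Phi_{t+1}\le(\rho+\eta)\Phi_t .$$

After $\ell$ rounds, let $\mathcal F$ consist of the connecting sets $P(\omega)$. There are at most $q\Delta^\ell=p\,\nu^{O(1)}$ walks in each round, so the construction takes polynomial time. The fraction of walks of length $\ell$ whose label set is not connecting is at most
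$$\Phi_\ell\le\nu^\beta(\rho+\eta)^\ell. \tag{12}$$

*Avoiding a given set.* Fix a set $\mathcal I$ of at most $p$ labels. For $t\ge1$, let $C_t$ be the set of nodes $w$ with $P_{t,w}\cap\mathcal I=\emptyset$, and let $C_0$ contain all nodes. Each $C_t$ has density at least $1-p/q=\rho+4\eta$.

Let $W$ be a set of nodes of density $\pi$, and let $f(w)$ be the fraction of the edges at $w$ that lead into $W$. The spectral bound gives $\sum_w(f(w)-\pi)^2\le\gamma^2q$. So $f(w)<\pi-\eta$ for at most $\gamma^2q/\eta^2\le\eta q$ nodes.

Set $W_\ell=C_\ell$. Going backwards, let $W_t$ consist of the nodes of $C_t$ with at least $(\rho+2\eta)\Delta$ edges into $W_{t+1}$. By the preceding estimate and induction, every $W_t$ has density at least $\rho+3\eta$.

Therefore at least a fraction $(\rho+2\eta)^{\ell+1}$ of the walks satisfy $w_t\in W_t$ for all $t$. Each of these walks has $P(\omega)\cap\mathcal I=\emptyset$. By (10) and (12), one of them has a connecting label set. ∎

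### B. Exact computation of the minimum cut

**Lemma 3.** Suppose a label set has $c\ge2$ components, each touched by at least $q$ labels. In polynomial time one can find $q$ disjoint groups of labels, each of which touches at least $c/5$ components.

*Proof.* Let $T_i$ be the set of components touched by label $i$. Each label with $|T_i|\ge c/5$ forms a group by itself. Suppose that $q'\ge1$ groups are still needed. Every component lies in at least $q'$ of the remaining sets $T_i$. Shrink these sets so that every component lies in exactly $q'$ of them. Their total size is then $q'c$.

Build the groups one at a time. Let $W$ be the union of the sets in the current group. While $|W|<c/5$, add an unused nonempty $T_i$ with at least half of its elements outside $W$. The sets in an unfinished group have total size at most $2|W|<2c/5$. Those in a finished group have total size below $3c/5$.

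Suppose the procedure gets stuck before $q'$ groups are finished. The used sets have total size below $3q'c/5$. The unused sets have total size at most
$$2\sum_i|T_i\cap W|\le2q'|W|<2q'c/5 .$$
The sum is below $q'c$, a contradiction. ∎

To decide whether $\kappa\le g$, call the following procedure with $P=\emptyset$.

1. If $P$ is connecting, answer no.
2. If some component of $P$ is touched by at most $g$ labels, answer yes.
3. Otherwise, obtain $P_1,\dots,P_{g+1}$ from Lemma 3. Answer yes if the procedure does so for some $P\cup P_j$.

A positive answer exhibits a cut with at most $g$ labels. Conversely, suppose that $|\delta(S)|\le g$ and $\delta(S)\cap P=\emptyset$. Then $P$ is not connecting. If Step 3 is reached, $\delta(S)$ misses one of the $g+1$ disjoint groups, so the same condition holds in one of the recursive calls. Hence the answer is yes.

By (4), each level of recursion multiplies the number of components by at most $9/10$. The depth is thus $O(\log\nu)$, and the branching is at most $m+1$. Trying $g=0,\dots,m$ computes $\kappa$ in time $(m+1)^{O(\log\nu)}N^{O(1)}$. Since $\nu\le n+1$, this proves part 1 of Theorem 3. ∎
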